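# A Square-Root Memory Threshold for Exact Sequential Monte Carlo

Claude

*Autonomous unpublished manuscript*

## Abstract

A particle in a Sequential Monte Carlo (SMC) algorithm can be discarded and later rebuilt from its parent and a random seed. We ask how few particles must be stored to reproduce an $N$-particle run with multinomial resampling *exactly*, and at what cost in time. In the worst case over models, the answer changes abruptly near $\sqrt N$.

With room for $K$ particles, where $25\sqrt{N\log N}\le K\le N$, and no limit on stored seeds and indices, the optimal factor by which the expected number of proposals grows is $2\log(N/K)+O(1)$. This holds uniformly in time and needs no mixing or boundedness assumption. For large $N$ and any $K$, there is a model, depending on $N$ and $K$, on which every implementation based on replay pays a factor of at least $N/(K^2\log^{45}N)$. A slower streaming version needs, with high probability at each step, only $O(\sqrt{N\log N})$ memory in total.

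The upper bounds rest on a new inequality for genealogies. In every model with positive weights, the expected number of distinct ancestors $L$ generations back is at most $2N/L+9\sqrt{N\log N}$. The constant 2 is optimal, and the second term is necessary up to logarithmic factors.

## 1. Introduction

SMC algorithms ordinarily hold a whole generation of particles in memory. This limits their accuracy when particles are large, as in phylogenetics, where each one carries a dynamic programming table. The Implicit Particle SMC (IPSMC) algorithm of Jun & Bouchard-Côté (2014) eases the limit. It proposes $N$ particles, remembers only how to recreate them, and resamples down to $K\ll N$ particles that are stored in full.

That contraction is an additional resampling step, and its noise remains when $N$ grows with $K$ fixed. It is natural to ask whether it can be omitted. Can seeds and $K$ stored particles reproduce the $N$-particle algorithm itself? Every guarantee for that algorithm, including the unbiasedness of its likelihood estimate, would then carry over unchanged.

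Our contribution is to determine how much memory this takes in the worst case, for multinomial resampling at every step. Let $R(N,K)$ be the best achievable expected number of proposals per generation, divided by $N$, on the worst model. Only particles count towards $K$, and a discarded particle can be recovered only by replaying its proposal. We prove

$$R(N,K)=2\log(N/K)+O(1)\qquad\text{if } 25\sqrt{N\log N}\le K\le N,$$

$$R(N,K)\ge \frac{N}{K^2\log^{45}N}\qquad\text{for all }K\ge1\text{ and all large }N.$$

So for fixed $\varepsilon\in(0,1/2)$, storing $N^{1/2+\varepsilon}$ particles costs a logarithmic factor on every model. Storing $N^{1/2-\varepsilon}$ costs a polynomial factor on some model.

The algorithm is simple. It stores the most recent generation in which the current particles have few ancestors, and replays the ancestral tree from there. The difficulty is to bound the size of that tree for an arbitrary model. We do so by embedding SMC in $N$ independent branching processes that interact through one number per generation.

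Rebuilding particles from their genealogy was proposed by Jun et al. (2012), to reduce communication in parallel SMC. Trading recomputation for storage is also the idea behind checkpointing in automatic differentiation (Griewank, 1992). The particle cascade of Paige et al. (2014) runs in bounded memory, but it changes the resampling rule and hence the law of the output.

The closest work on the ancestral tree is that of Jacob et al. (2015). For weights bounded above and below, they give the bound $T+O(N\log N)$ on its expected size after $T$ steps, with a constant depending on the weight bounds. They suggest that equal weights may be the worst case. Cannon et al. (2024) prove a one-step version of this for selection probabilities fixed in advance. Koskela et al. (2020; 2024) obtain coalescent limits, with conditions verified under strong mixing, and the later paper explains why inherited fitness makes backward arguments delicate. Strong mixing generally fails for Rao-Blackwellized particles, whose stored statistics evolve deterministically.

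We know of no earlier bound of order $N/L$ on the number of ancestors that is free of assumptions on the model. Ours shows that equal weights are the worst case, to leading order, for $1\ll L\ll\sqrt{N/\log N}$. Our lower bound shows that they are far from the worst case at longer lags.

## 2. Background

A *model* consists of proposal kernels $\nu_r$ and weight functions $w_r$ with values in $(0,\infty)$, for $r\ge1$, on a measurable space (Del Moral, 2004). A weight that depends on the parent is covered by enlarging the state. The model may depend on $N$. Throughout, $N\ge3$, logarithms are natural, and constants in $O(\cdot)$ are absolute.

Generation 0 is a single root, and generation 1 consists of $N$ independent draws from $\nu_1$. Each of the $N$ particles of generation $r+1$ independently picks a parent $x$ from generation $r$ with probability proportional to $w_r(x)$, and is then drawn from $\nu_{r+1}(x,\cdot)$. We write $\mathcal F_r$ for the history up to generation $r$.

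For $s\le r$, let $A_{s,r}$ be the number of particles of generation $s$ that are ancestors of generation $r$. Thus $A_{r,r}=N$ and $A_{0,r}=1$. The count is nondecreasing in $s$ and nonincreasing in $r$.

As in IPSMC, a proposal is a deterministic function of the parent and a seed, and a particle held in full is called *concrete*. A *replay implementation with $K$ slots* produces particles and a genealogy with the law just described, subject to three rules.

1. At most $K$ particles are concrete at any time. The root, seeds, weights and indices are free.
2. A particle becomes concrete only through a call to the proposal on its concrete parent.
3. The computation proceeds in rounds. During round $r$, each particle of generation $r$ is concrete at some moment, so that the user can evaluate test functions on it.

If $c_r$ is the number of proposal calls in round $r$, we set

$$R(N,K)=\inf_{\text{implementations}}\ \sup_{\text{models}}\ \sup_{r\ge1}\ \frac{\mathbb E\,c_r}{N}.$$

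Our algorithms use $\nu_r$ and $w_r$ only from round $r$ onwards. Our lower bounds allow the whole model to be known in advance.

## 3. Exact SMC by Replay

We first describe an algorithm that economizes on concrete particles (Section 3.1), and then one that economizes on all memory (Section 3.2). Both are analyzed through a single bound on genealogies (Sections 3.3 and 3.4).

Put $k=\lfloor K/2\rfloor$ and

$$s_r=\max\{s\le r: A_{s,r}\le k\},\qquad D_r=r-s_r .$$

The *checkpoints* after round $r$ are the ancestors of generation $r$ in generation $s_r$. There are at most $k$ of them, and $s_r$ is nondecreasing in $r$.

### 3.1. Checkpointed replay

After round $r$, the checkpoints are concrete. The algorithm also holds the weights of generation $r$, and the ancestral forest from generation $s_r$ to generation $r$ as parent pointers and seeds. Round $r+1$ has three tasks.

**Resampling:** Draw $N$ parent indices and $N$ seeds, and attach the new leaves to the forest. Delete every vertex with no descendant among them. This determines $s_{r+1}$ without any proposal call.

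**Advance:** Move the checkpoints from generation $s_r$ to generation $s_{r+1}$, one generation at a time. For each checkpoint in turn, create its remaining children and then release it.

**Traversal:** From each checkpoint, rebuild its subtree depth first. At each leaf, record the weight and pass the particle to the user. Visit children in increasing order of their number of leaves, as in register allocation (Sethi & Ullman, 1970). Release a vertex other than a checkpoint as soon as its last child has been created, and release a leaf once it has been used.

Given the same parent indices and seeds, the output is identical to that of standard SMC.

### 3.2. Streaming replay

The forest occupies at least $N$ words. To avoid storing it, we express resampling through one number per generation.

Give a particle $x$ of generation $r\ge1$ an infinite list of potential children. Their *marks* are the points of a Poisson process of rate $w_r(x)$ on $(0,\infty)$. Let $\tau_r$ be the $N$-th smallest mark in the whole generation, and keep the children whose marks are at most $\tau_r$. By the superposition property of Poisson processes, the parents of these children, listed in order of mark, are independent draws with probabilities proportional to the weights. This is therefore multinomial resampling. Poisson offspring numbers also appear in Cąkała et al. (2017), where the population size is random.

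We make the usual idealization of a splittable generator (Salmon et al., 2011). A particle's seed takes one word and determines its marks and its children's seeds, and all of these are treated as independent. The model, including past observations, is a read-only input.

The algorithm stores only the checkpoints, their seeds and the thresholds since generation $s_r$. A *sweep* regenerates, depth first, all descendants of the checkpoints up to the current generation, including lines that have died out. Round $r+1$ has two groups of sweeps.

**Finding the threshold:** One sweep computes the total weight $S_r$ of generation $r$. A second counts the marks below $N/S_r$. Each further sweep uses a heap of size $k$ to move this cut by up to $k$ marks, until it reaches $\tau_r$. This is a simple case of multi-pass selection (Munro & Paterson, 1980).

**Updating the checkpoints:** One sweep to generation $r+1$ passes the new particles to the user. It also computes $A_{s,r+1}$ for $s_r\le s\le r+1$, by counting a vertex on exit if a new particle was found below it. A last sweep copies out the new checkpoints.

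### 3.3. Number of distinct ancestors

The cost of both algorithms depends on how fast lineages merge.

**Proposition 1.** *For every model, all $s,L\ge1$ and all $\theta\ge0$,*

$$\mathbb E\left[(1+\theta)^{A_{s,s+L}-L}\,\middle|\,\mathcal F_s\right]\le N^{2L}\exp(2\theta N/L).\tag{1}$$

*Consequently,*

$$\mathbb E\left[A_{s,s+L}\mid\mathcal F_s\right]\le \frac{2N}{L}+9\sqrt{N\log N}.\tag{2}$$

The factor $\exp(2\theta N/L)$ is the generating function of a Poisson variable with mean $2N/L$. It is the bound we obtain when the thresholds are deterministic, so that the $N$ families are independent. The factor $N^{2L}$ pays for the randomness of the thresholds. Each threshold is a mark in some family, and can be identified by naming that family and a rank. We borrow this counting device from sample compression in learning theory (Floyd & Warmuth, 1995). The proof is in Section 1 of the Supplement.

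### 3.4. Cost of the algorithms

**Proposition 2.** *Let $25\sqrt{N\log N}\le K\le N$. For every model, checkpointed replay never holds more than $K$ concrete particles, and for every $r$,*

$$\mathbb E\,c_r\le 2N\log(N/K)+O(N).$$

*The expected number of other words stored in round $r$ satisfies the same bound up to a constant factor.*

**Proposition 3.** *Let $K$ be in the same range. For every model and every $r$, round $r+1$ of streaming replay makes $O(N^2/K)$ proposal calls in expectation. It uses $O(K+D_r)$ words and concrete particles in total, and $\mathbb P(D_r>K)\le e^{-K/9}$.*

Both are proved in Section 2 of the Supplement. At the smallest allowed $K$, Proposition 3 runs the exact $N$-particle algorithm in total memory $O(\sqrt{N\log N})$, outside an event of superpolynomially small probability per round.

## 4. Lower Bounds

Every replay implementation with $K$ slots satisfies

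$$c_r\ge\sum_{s=1}^r (A_{s,r}-K)_+ .\tag{3}$$

To see this, fix $s$ and consider the disjoint subtrees rooted at the $A_{s,r}$ ancestors in generation $s$. At the start of round $r$, at most $K$ of them contain a concrete particle. Each of the others must acquire one during the round, and by rule 2 the first to appear is its root.

### 4.1. Equal weights

**Proposition 4.** *If all weights are equal, then $\mathbb E A_{s,s+L}\ge N\left(\frac{2}{L+2}-\frac{\log(L+2)}{(L+2)^2}\right)$ for $s\ge1$ and $L\ge0$. Hence $R(N,K)\ge2\log(N/K)-O(1)$ for $1\le K\le N$.*

The first statement is a form of the classical survival estimate for critical branching processes, and we include a proof in Section 3 of the Supplement. Propositions 2 and 4 together give the formula for $R(N,K)$ in the introduction.

### 4.2. A model with long-lived families

With equal weights, $J$ families survive together for about $N/J$ generations. Below $J\approx\sqrt N$, a model can keep them alive for much longer.

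**Proposition 5.** *Let $N$ be sufficiently large and $4\le J\le\sqrt N/\log^{16}N$. There are a model on a finite state space and a time $T\ge N^2/(2J^3\log^{44}N)$ such that*

$$\mathbb P(A_{1,T}\ge3J/4)\ge1/2.$$

*Consequently, $R(N,K)\ge N/(K^2\log^{45}N)$ for all sufficiently large $N$ and all $K\ge1$.*

A weight cannot depend on the size of a particle's family, but normalization lets a model imitate such dependence. Each member of a family occasionally becomes a *decoy*, a very heavy particle whose children leave no offspring. A larger family is more likely to produce one. A decoy briefly crowds out the rest of the population, and at that moment the family must draw a rare winning ticket to maintain its size. Large families therefore tend to shrink, and small ones to grow.

The model tests $J$ families one after another. It must finish within the $N/J$ generations over which their sizes drift, which requires $J\lesssim\sqrt N$. Section 4 of the Supplement gives the construction and the proof.

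Taking $J=\lfloor\sqrt N/\log^{23}N\rfloor$ gives $N/T=o(J)$. So the last term of (2) cannot be replaced by $o(\sqrt N/\log^{23}N)$, even if the constant 2 is enlarged.

## 5. Discussion and extensions

We have located, up to logarithmic factors, the number of stored particles at which exact replay becomes cheap for every model. Several questions remain.

First, we do not prove an upper bound on $R(N,K)$ below the threshold, so we do not know whether $N/K^2$ is its true order there. We have not tried to optimize the constants or the powers of $\log N$.

Second, the model of Proposition 5 is adversarial, and its weight ratios grow with $N$. Checkpointed replay is correct for any $k\ge1$, using $k+\log_2N+2$ slots. On a particular model it may be efficient with far fewer than $\sqrt N$ checkpoints.

Third, the resampling scheme matters. Under systematic resampling with equal weights, lineages never merge, and (3) gives $c_r\ge r(N-K)$. The randomness of multinomial resampling is what allows a time-uniform cost.

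Finally, our lower bounds concern exact replay. They do not constrain methods such as IPSMC that alter the particle system. We also do not know whether the running time in Proposition 3 is optimal for its total memory.

# Supplement

## 1. Proof of Proposition 1

Condition on $\mathcal F_s$. From each particle $i\in\{1,\dots,N\}$ of generation $s$, grow the tree of all potential descendants, with marks as in Section 3.2 and states drawn from the proposals. These $N$ trees are independent.

Index thresholds by depth. Given $\tau=(\tau_0,\dots,\tau_{L-1})$, call the roots *alive*. Call a vertex at depth $d+1$ alive if its parent is alive and its mark is at most $\tau_d$. The SMC run consists of the alive vertices for the random sequence $\tau^*$ that makes each generation have size $N$.

For one tree, let $\xi$ indicate that some vertex at depth $L$ is alive, and let $V$ count the alive vertices at depths $0,\dots,L-1$.

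**Lemma 1.** *For deterministic $\tau$, any root state, $\theta>0$ and $\lambda=2\theta/L^2$,*

$$\mathbb E\left[(1+\theta)^\xi e^{-\lambda V}\right]\le1.$$

*Proof.* Put $z_d=1+\lambda d^2/2$, so that $z_L=1+\theta$. We show by induction on $d$ that $\mathbb E[z_d^{\xi}e^{-\lambda V}]\le1$ for the subtree of an alive vertex at depth $L-d$, whatever its state. For $d=0$ we have $z_0=1$ and $V=0$.

Write $z'=z_d$ and $z=z_{d+1}$, and consider a vertex at depth $L-d-1$. It has a Poisson number of alive children, with some mean $\mu$, and their subtrees are i.i.d. For one such subtree, put

$$a=\mathbb E[e^{-\lambda V'};\xi'=1],\qquad b=\mathbb E[e^{-\lambda V'};\xi'=0].$$

By induction, $a\le(1-b)/z'$. With $x=e^{-\mu(1-b)}$, the Poisson generating function gives

$$\mathbb E[e^{-\lambda V};\xi=0]=e^{-\lambda}x,\qquad \mathbb E\,e^{-\lambda V}=e^{-\lambda}e^{-\mu(1-a-b)}\le e^{-\lambda}x^{1-1/z'}.$$

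Therefore

$$\mathbb E[z^\xi e^{-\lambda V}]\le e^{-\lambda}\left(z\,x^{1-1/z'}-(z-1)x\right).$$

If $d=0$, the bracket is at most $z\le e^\lambda$. If $d\ge1$, its maximum over $x\ge0$ is

$$F=\left(\frac z{z'}\right)^{z'}\left(\frac{z'-1}{z-1}\right)^{z'-1}.$$

Using $\log(1+1/d)\ge1/d-1/(2d^2)$,

$$\log F=\int_{z'}^{z}\frac{v-z'}{v(v-1)}\,dv\le\int_{z'}^{z}\frac{v-z'}{v-1}\,dv=\frac\lambda2\left(2d+1-2d^2\log(1+1/d)\right)\le\lambda.$$

This completes the induction. ∎

**Proof of (1).** The case $\theta=0$ is trivial, so let $\theta>0$. A *code* is a sequence $\gamma=((i_d,m_d))_{d<L}$ of pairs in $\{1,\dots,N\}^2$. There are $N^{2L}$ codes.

Define $\tau^\gamma$ recursively. Given $\tau^\gamma_0,\dots,\tau^\gamma_{d-1}$, let $\tau^\gamma_d$ be the $m_d$-th smallest mark among the potential children of the alive depth-$d$ vertices of tree $i_d$. Set it to 0 if that tree has no such vertex.

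The sequence $\tau^\gamma$ depends only on the trees indexed by $I_\gamma=\{i_0,\dots,i_{L-1}\}$. Conditioning on those trees and applying Lemma 1 to each of the others gives

$$\mathbb E\,\Pi_\gamma\le1,\qquad\text{where}\quad \Pi_\gamma=\prod_{i\notin I_\gamma}(1+\theta)^{\xi_i(\tau^\gamma)}e^{-\lambda V_i(\tau^\gamma)}.$$

The $N$-th smallest mark of a generation belongs to some tree, and has rank at most $N$ within that tree. So almost surely $\tau^*=\tau^\gamma$ for at least one code $\gamma$. For that code,

$$\sum_{i\notin I_\gamma}\xi_i\ge A_{s,s+L}-L,\qquad\sum_{i\notin I_\gamma}V_i\le NL.$$

It follows that $(1+\theta)^{A_{s,s+L}-L}\le e^{\lambda NL}\sum_\gamma\Pi_\gamma$. Taking expectations proves (1).

**Proof of (2).** Apply Jensen's inequality to (1), and use $1/\log(1+\theta)\le1/\theta+1/2$:

$$\mathbb E[A_{s,s+L}\mid\mathcal F_s]\le\frac{2N}L+\frac{\theta N}L+\frac{2L\log N}\theta+L(1+\log N).$$

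Take $\theta=L\sqrt{2\log N/N}$. For $L\le L_1:=\lfloor\sqrt{N/\log N}\rfloor$, the right side is at most $2N/L+5\sqrt{N\log N}$. For $L>L_1$, use $A_{s,s+L}\le A_{s,s+L_1}$ and $2N/L_1\le4\sqrt{N\log N}$. ∎

## 2. Proofs of Propositions 2 and 3

The assumption on $K$ gives $k\ge12\sqrt{N\log N}$. Put $L_0=\lceil8N/k\rceil$, so that $L_0\le9N/k\le k$. By (1) with $\theta=1$,

$$\log\mathbb P(A_{s,s+L_0}>k\mid\mathcal F_s)\le-k\log2+\frac k4+\frac{27N\log N}{k}\le-\frac k4 .$$

If $D_r>jL_0$, then $r-jL_0\ge1$ and $A_{r-jL_0,r}>k$. By monotonicity, the ancestor count then exceeds $k$ in each of the $j$ consecutive blocks of length $L_0$ between these generations. Conditioning block by block gives

$$\mathbb P(D_r>jL_0)\le e^{-jk/4},\qquad\text{and hence}\quad\mathbb E(D_r-L_0)_+\le1.\tag{4}$$

**Proposition 2.** After pruning, every checkpoint has a remaining child. The advance therefore uses at most $k+1$ slots.

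In the traversal, a vertex other than a checkpoint is kept while a child's subtree is explored only if that child is not the last one. Such a child has at most half of the vertex's leaves. So at most $k+\log_2N+2\le K$ slots are used.

Round 1 costs $N$. Round $r+1$ creates each vertex of the pruned forest after generation $s_r$ exactly once, so

$$c_{r+1}=\sum_{s=s_r+1}^{r+1}A_{s,r+1}\le N+\sum_{L=0}^{D_r-1}A_{r-L,r}.$$

Bound the terms with $1\le L<L_0$ by (2), and the remaining terms by $N$. With (4), this gives

$$\mathbb E\,c_{r+1}\le3N+2N(1+\log L_0)+9L_0\sqrt{N\log N}=2N\log(N/K)+O(N).$$

The last sum over $L$ also bounds the size of the stored forest, up to an additive $O(N)$. ∎

**Proposition 3.** A sweep in round $r+1$ visits at most $N$ particles in each of at most $D_r+1$ generations. Its stack has $O(D_r+1)$ entries. Each entry holds a particle, its seed, a child counter, a mark and a flag. The thresholds, ancestor counts, heap and two sets of checkpoints take $O(K+D_r)$ further space.

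Given $\mathcal F_r$, the number $P$ of marks below $N/S_r$ is Poisson with mean $N$. The number of sweeps is $O(1+|P-N|/k)$, which has conditional mean $O(1)$. So by (4), the expected cost is $O(N\,\mathbb E[D_r+1])=O(N^2/K)$. Finally, $L_0\le K$ gives $\mathbb P(D_r>K)\le e^{-k/4}\le e^{-K/9}$. ∎

## 3. Proof of Proposition 4

Let $n_L$ be the number of descendants of one particle after $L$ generations. For $f\in[0,1]$,

$$\mathbb E[(1-f)^{n_{L+1}}\mid n_L]=(1-fn_L/N)^N\le e^{-fn_L}.$$

Iterating gives $\mathbb P(n_L>0)\ge q_L$, where $q_0=1$ and $q_{L+1}=1-e^{-q_L}$. For $x>0$,

$$\frac1x+\frac12\le\frac1{1-e^{-x}}\le\frac1x+\frac12+\frac x{12}.$$

The left inequality gives $q_L\le2/(L+2)$. The right one then gives $1/q_L\le(L+2)/2+\frac16\log(L+1)$. Since $\mathbb EA_{s,s+L}\ge Nq_L$, the first claim follows.

For the second claim, take $r>N/K+1$ in (3), and sum $Nq_L-K$ over $0\le L\le N/K$. ∎

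## 4. Proof of Proposition 5

All asymptotic statements are as $N\to\infty$, uniformly in the allowed $J$. A probability is *negligible* if it is $O(N^{-c})$ for every $c$. Each union bound below is over polynomially many events.

### 4.1. Construction

Put

$$\Lambda=\log^2N,\quad \delta=\frac1\Lambda,\quad m=\frac NJ,\quad H=\frac{m}{J\Lambda^{14}},\quad\rho=\frac{\Lambda^5}m,\quad\kappa=\lceil\log_2J\rceil .$$

The assumption on $J$ says that $H\ge\Lambda^2$. For $\ell\ge1$ let $z_\ell=2^{\ell-1}H$, so that $z_{\kappa+1}\ge JH$. Define

$$p_0=\frac Hm,\qquad p_\ell=\frac{\Lambda H}{mz_\ell}\ \ (\ell\ge1),\qquad W_\ell=\frac{N\Lambda^7z_{\ell+1}}H\ \ (\ell\ge0).$$

Each particle carries a label in $\{0,1,\dots,J,\dagger\}$, which its children inherit unless stated otherwise. In generation 1, the label is 0 with probability $1/2$, and each $j\in\{1,\dots,J\}$ with probability $1/(2J)$. *Family $j$* is the set of particles labelled $j$, for $1\le j\le J$. Label 0 serves as a reference.

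By default, the weight is 0 for label $\dagger$ and 1 otherwise. *Test $(j,\ell)$* takes three generations and modifies these defaults as follows. Its coin flips are part of the proposal.

- **(a)** Label 0 has weight $H$.
- **(b)** Label 0 has weight $1/H$. Each member of family $j$ independently becomes a *decoy* with probability $p_\ell$. A decoy has weight $W_\ell$, and its children are labelled $\dagger$. The test *fires* if there is a decoy.
- **(c)** Each member of family $j$ draws an independent $B\sim\text{Bernoulli}(\rho)$, and is a *winner* if $B=1$. Its weight is $1-\delta+2\delta B/\rho$ if $\ell=0$, and $B/\rho$ if $\ell\ge1$.

The *inspection* of family $j$ consists of tests $(j,0),\dots,(j,\kappa)$ in order. An *epoch* consists of the inspections of families $1,\dots,J$, followed by $\lceil m/\Lambda^6\rceil$ generations with default weights. The model runs $I=\lfloor H/\Lambda^2\rfloor$ epochs and then uses default weights. Let $T$ be the first generation after the last epoch. Then

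$$T\ge\frac{Hm}{2\Lambda^8}=\frac{N^2}{2J^3\log^{44}N}.$$

Test $(j,0)$ steers the size of family $j$. The later tests remove the family in the rare case that it has become very large.

We use zero weights for convenience. The event constructed below has positive total weight in every generation, and the state space is finite. Replacing 0 by a sufficiently small positive weight therefore changes its probability by an arbitrarily small amount.

### 4.2. One epoch

Let $n_j$ count the particles labelled $j$, and put $Y_j=Jn_j/n_0$. Call a configuration *balanced* if $n_0>0$ and every surviving family has $Y_j\in[1/16,4]$.

**Lemma 2.** *Condition on a history in which an epoch starts balanced. There is an event $\mathcal G$ of probability $1-O(\Lambda/H)$, on which label 0 survives the epoch, such that the following hold for each family $j$ present at the start.*

1. *On $\mathcal G$, either the family dies out, or $Y_j$ is multiplied over the epoch by $1\mp\delta+o(\delta)$. The sign is minus if test $(j,0)$ fires, and plus otherwise.*
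2. *The probability that $\mathcal G$ holds and the family dies out is $O(\Lambda/H)$.*
3. *Test $(j,0)$ fires with probability $1-e^{-Y_j}+o(1)$.*

*Proof.* **Masses.** Let the epoch start at generation $r_0$. Set $u_{r_0}=J/n_0(r_0)$ and $u_{r+1}=u_rS_r/N$, where $S_r$ is the total weight of generation $r$. Define

- $y_j(r)=u_rn_j(r)$;
- $\hat y_j(r)$ as $u_r$ times the total weight of the non-decoys labelled $j$;
- $b_r$ as $u_r/N$ times the total weight of the decoys.

Then $y_j(r_0)=Y_j$ for $j\ge1$, and

$$u_{r+1}=b_r+\frac1N\sum_{j=0}^J\hat y_j(r).\tag{5}$$

Given $\mathcal F_r$, the variable $y_j(r+1)$ is $u_{r+1}$ times a binomial variable, and has mean $\hat y_j(r)$. Hence for $|t|u_{r+1}\le1$,

$$\mathbb E\left[e^{t(y_j(r+1)-\hat y_j(r))}\mid\mathcal F_r\right]\le e^{t^2u_{r+1}\hat y_j(r)}.\tag{6}$$

Reveal each generation in two half-steps, first the labels and then the weights. For $j\ge1$, the sequence $y_j(r_0),\hat y_j(r_0),y_j(r_0+1),\dots$ is a nonnegative supermartingale, apart from one step with mean factor $1+\delta$. By the maximal inequality, also after stopping,

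$$\mathbb E\,y_j(r)\le5,\qquad\mathbb P\left(\max_r\hat y_j(r)\ge z\right)\le5/z.\tag{7}$$

Family $j$ becomes *condemned* when a test $(j,\ell)$ with $\ell\ge1$ fires, or when test $(j,0)$ has fired and produces a winner. Until then, a family present at the start is *regular*. Put $h_r=H$ in generations of type (b), and $h_r=1$ otherwise. Then $\hat y_0(r)/h_{r+1}=y_0(r)/h_r$.

**The good event.** Stop the process at the first half-step at which one of the following conditions fails. Let $\mathcal G$ be the event that none fails, up to and including the labels of the next epoch's first generation.

- **(E1)** $\hat y_j(r)\le JH$ for all $j\ge1$.
- **(E2)** $\sum_{q=r_0}^rb_q\le3\Lambda^{-6}$.
- **(E3)** $|y_0(r)/(Jh_r)-1|\le\Lambda^{-2}$. Also, for each family $j$, the sum of the errors $y_j(q+1)-\hat y_j(q)$, over the generations $q<r$ in which $j$ is regular, is at most $\Lambda^{-2}$ in absolute value.
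- **(E4)** Test $(j,0)$ has at most $\Lambda$ decoys.
- **(E5)** If a test of a regular family $j$ does not fire, its number of winners is within a factor $1\pm\Lambda^{-2}$ of $\rho n_j$.
- **(E6)** For $j\ge1$, if $\hat y_j(r)\ge1$ then $y_j(r+1)\ge\hat y_j(r)/2$.
- **(E7)** For $\ell\ge1$, test $(j,\ell)$ fires if $y_j\ge z_\ell$ in its generation (b).

**Consequences of the conditions.** While the conditions hold, the following four facts hold by simultaneous induction over half-steps.

*(i) For a regular family, $y_j$ and $\hat y_j$ lie in $[1/20,5]$.* The resampling errors total at most $\Lambda^{-2}$. By (E4) and (ii), the loss to decoys is at most $3\Lambda H/m=o(\delta)$. By (E5), the errors in generations (c) total $O(\kappa\Lambda^{-2})=o(\delta)$. The only other change occurs in test $(j,0)$. It is a factor $1+\delta$ if the test does not fire, and $1-\delta$ if it fires without a winner.

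*(ii) In a generation (b), $(1-o(1))H/m\le u_r\le3H/m$. If no condemned family survived in the preceding generation, then $u_r=(1+o(1))H/m$.* Apply (5) to the preceding generation (a). In the sum, the reference contributes $(1+o(1))JH$ and the regular families at most $5J$. By (iii), there is at most one surviving condemned family, and by (E1) it contributes at most $JH$.

*(iii) A condemned family is extinct by the end of its own inspection.* Suppose test $(j,\ell)$ fires. By (5) and (ii), its generation (c) has $u_r\ge(1-o(1))\Lambda^7z_{\ell+1}/m$. A winner has weight at least $2\delta/\rho$, so the presence of one gives

$$\hat y_j\ge\Lambda z_{\ell+1}.\tag{8}$$

For $\ell=\kappa$, this violates (E1). For $\ell<\kappa$, two applications of (E6), followed by (E7), show that the next test fires. A test with $\ell\ge1$ and no winner eliminates the family. So a condemned family keeps firing tests until it is eliminated.

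*(iv) $\sum_ru_{r+1}=O(\Lambda^{-6})$.* Each of the $3J(\kappa+1)$ inspection generations contributes at most $b_r+3H/m$, and each other generation at most $7/m$. Now use (E2) and $JH/m=\Lambda^{-14}$.

**Probability of stopping.** By (7), condition (E1) fails with probability at most $5/H$.

For (E3), apply (6) with $t=\pm\Lambda^3$. By (i) and (iv), the exponents on its right side sum to $O(1)$ before stopping. The maximal inequality for the resulting exponential supermartingale bounds the failure probability by $2e^{-\Lambda+O(1)}$ per family. The same argument applies to the reference, because

$$\frac{y_0(r)}{Jh_r}-1=\sum_{q=r_0}^{r-1}\frac{y_0(q+1)-\hat y_0(q)}{Jh_{q+1}}.$$

Conditions (E4)–(E7) fail with negligible probability, by binomial tail bounds:

- In (E4), the mean is $y_jp_0/u_r\le6$, by (i) and (ii).
- In (E5), generation (c) has $u_r\le7/m$, so the mean is at least $\Lambda^5/140$.
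- In (E6), the mean count is at least $1/u_{r+1}\ge\Lambda^5$, by (iv).
- In (E7), the mean number of decoys is at least $\Lambda/3$, by (ii).

It remains to treat (E2). Under (E4), the tests with $\ell=0$ contribute at most $(1+o(1))JH\Lambda^8/m\le2\Lambda^{-6}$ to $\sum b_q$. For $\ell\ge1$, the conditional mean of $b_r$ given the labels is

$$y_jp_\ell W_\ell/N=2\Lambda^8y_j/m.$$

By (7), these tests contribute at most $10J\kappa\Lambda^8/m=10\kappa\Lambda^{-6}/H$ in expectation. By Markov's inequality, their total exceeds $\Lambda^{-6}$ with probability at most $10\kappa/H$. Altogether, $\mathbb P(\mathcal G)=1-O(\Lambda/H)$.

**Conclusion.** Claim 1 follows from the accounting in (i), together with (iii) and (E3).

On $\mathcal G$, only condemned families die out. By (7) and (8), test $(j,0)$ condemns family $j$ before stopping with probability at most $5/(\Lambda H)$. For $\ell\ge1$, test $(j,\ell)$ of a regular family fires with probability at most $y_jp_\ell/u_r\le6\Lambda/z_\ell$. Summing over $\ell$ proves claim 2.

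If the process has not stopped on reaching generation (b) of test $(j,0)$, then $n_jp_0=Y_j+o(1)$ by (i) and (ii). Since $p_0\to0$ and $\Lambda/H\to0$, this proves claim 3. ∎

### 4.3. Many epochs

Except with negligible probability, generation 1 has $Y_j=1+o(1)$ for every $j$. Condition on this. Follow the epochs until one starts unbalanced or its event $\mathcal G$ fails. The probability that some $\mathcal G$ fails is $O(I\Lambda/H)=o(1)$.

For a fixed family, consider the following quantities at the start of each epoch:

$$\Phi_+=(Y_j/2)^\Lambda,\qquad\Phi_-=(8Y_j)^{-\Lambda}.$$

Set both to zero after the family dies out, after a failure of $\mathcal G$, and at all epochs following an unbalanced start. By Lemma 2, an epoch otherwise multiplies each of them by $e^{1+o(1)}$ or $e^{-1+o(1)}$.

If $\Phi_+>1$, then $Y_j>2$, and $\Phi_+$ increases with probability at most $e^{-2}+o(1)$. If $\Phi_->1$, then $Y_j<1/8$, and $\Phi_-$ increases with probability at most $1/8+o(1)$. In either case the expected multiplier is at most $2/e+o(1)<1$. A value at most 1 becomes at most 3. Hence $\mathbb E\,\Phi_\pm\le1+3I\le4N$ at every epoch.

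Leaving $[1/16,4]$ forces $\Phi_+$ or $\Phi_-$ above $2^\Lambda$, which by Markov's inequality has negligible probability. So with probability $1-o(1)$, all $I$ epochs start balanced and satisfy $\mathcal G$.

By claim 2, the expected number of families lost during the epochs that we follow is $O(JI\Lambda/H)=O(J/\Lambda)$. Thus, with probability $1-o(1)$, at least $3J/4$ families are present in generation $T$. Distinct families have distinct ancestors in generation 1, so $A_{1,T}\ge3J/4$. This proves the first statement.

For the second statement, take $J=4K$. If $J\le\sqrt N/\log^{16}N$, then with probability at least $1/2$ we have $A_{s,T}\ge3K$ for all $1\le s\le T$. By (3),

$$\frac{\mathbb E\,c_T}N\ge\frac{KT}N\ge\frac N{128K^2\log^{44}N}\ge\frac N{K^2\log^{45}N}$$

for large $N$. If instead $J>\sqrt N/\log^{16}N$, the claimed bound is below 1, and it holds because $c_1\ge N$. ∎
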